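\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,float,algorithm,hyperref}
\newtheorem{approach}{Approach}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{The exact error floor of convex minimization with upper value estimates and randomly inexact subgradients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The error floor for randomly inexact subgradients}
\institute{}
\maketitle

\begin{abstract}
We study convex minimization with an oracle whose value is never below the true one and whose slope is a subgradient up to a random, unobserved error. A randomized inner solver in a min-min problem produces such an oracle. We assume that, given the past, the error is stochastically dominated by a known law $P$ with finitely many positive atoms, one of which may be $+\infty$. We find the exact threshold $\eps^*(P)$ of attainable accuracy. For fixed $P$, any fixed accuracy above it is reached for bounded convex functions on $n$-dimensional convex bodies with $\tO(n)$ oracle calls, and any fixed accuracy below it requires $e^{\Omega(n)}$ calls. The threshold lies between the harmonic mean of $P$ and twice that mean. It equals $\delta/p$ when the error is at most $\delta$ with probability $p$, however small, and is arbitrary otherwise. For unconstrained smooth problems we recover, above the same threshold and up to logarithms, the accelerated rates known for a deterministic error. These bounds count oracle calls only: the methods that attain them use exponentially many arithmetic operations.
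\end{abstract}

\section{Introduction}
This paper is about the accuracy to which a convex function $f$ can be minimized when the error of its first-order oracle is random and cannot be made small on demand. At a point $x$ the oracle returns an affine function $\ell$ with $\ell(x)\ge f(x)$ and $\ell\le f+\Delta$. The method knows a bound on the law of the error $\Delta$, but it does not see the error itself. Nothing is assumed about the direction of the error.

The question comes from the work of Gladin, Sadiev, Gasnikov, Dvurechensky, Beznosikov and Alkousa \cite{source} on mixed oracles. They minimize $f(x)=\min_y\varphi(x,y)$, with $\varphi$ jointly convex, and compute an approximate inner solution $\tilde y$ by a randomized gradient-free method. The function $\ell(z)=\varphi(x,\tilde y)+\langle\nabla_x\varphi(x,\tilde y),z-x\rangle$ is then an answer of the above kind. Its error is at most $\sup_z\langle\nabla_y\varphi(x,\tilde y),\tilde y-y(z)\rangle$, where $y(z)$ is the exact inner solution. They prove that Vaidya's method \cite{vaidya} with $\delta$-subgradients approaches accuracy $\delta$ in $\tO(n)$ steps. They also introduce an inexact oracle that is correct only with some probability. They analyze $N$ accelerated steps with it by a union bound, which needs failure probability below $1/N$ per call. If the inner problem can be solved as accurately and reliably as one wishes, this costs little. We ask what is possible when the law of the error is fixed.

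Repeating a call does not settle the question. Let $g_1,g_2,g_3$ be unit vectors in the plane with sum zero, and let $f_a(x)=\max_{b\ne a}\langle g_b,x\rangle$ on the unit disc. At the origin a uniformly random $g_b$ is an exact subgradient of each $f_a$ with probability $2/3$. Yet no vector is a $\delta$-subgradient of all three functions if $\delta<1/2$.

Deterministic errors are well understood, both for cutting planes \cite{source,cert} and for gradient methods \cite{dgn,dgn2,dg}. For saddle-point problems, Fomin and Gasnikov \cite{fomin} avoid accurate inner solutions by reusing the inner solver's lower models. With function values of error $\delta$ alone, polynomially many queries give accuracy $O(n\delta)$ \cite{belloni}, and in general the factor $n$ is necessary up to logarithms \cite{singer,risteski}. The closest models to ours are the probabilistic oracles of \cite{cartis,xie,zhang}, surveyed in \cite{berahas}. In particular, Scheinberg and Xie \cite{xie} use noisy values to tolerate gradients that are arbitrary with probability above $1/2$. Those works treat smooth functions and measure the gradient error in norm. G\"osgens and Van Parys \cite{gosgens} treat nonsmooth functions with errors of bounded total squared norm. The use of weak trusted information to exploit mostly untrusted data also appears in semi-verified learning \cite{csv}.

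Our main result is an exact formula for the best accuracy $\eps^*(P)$ that can be reached with subexponentially many calls, for every finitely supported error law $P$ on $(0,\infty]$. At this threshold the complexity jumps from nearly linear to exponential in the dimension (Theorems \ref{th:small} and \ref{th:lower}). If $H$ is the harmonic mean of $P$, then
\[
H\le\eps^*(P)\le2H,
\]
and both constants are sharp. So the floor is governed by the rare accurate answers. For example, if the error is $2^j\delta$ with probability proportional to $2^j$, $j=1,\dots,m$, then its mean and median are of order $2^m\delta$, while the floor is of order $2^m\delta/m$. If the error is at most $\delta$ with probability $p$ and arbitrary otherwise, the floor is exactly $\delta/p$.

The upper bounds rest on two constructions. The first moves the query point until its answers, although individually unverified, jointly exclude a substantial set of candidate solutions. The remaining candidates do not form a convex set. The second construction is a potential that replaces volume for such sets. It uses the objective of entropy-constrained quantization \cite{chou} with a log-determinant distortion, sums over scales as in chaining \cite{rst}, and is analyzed like channel capacity \cite{topsoe}. For acceleration we use the contraction device of accelerated level and contracting-point methods \cite{lan,doikov}. We do not obtain a polynomial-time method. For Lipschitz problems we give a quasi-polynomial one.

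Section \ref{sec:oracle} defines the oracle and the floor. Section \ref{sec:upper} gives the methods, first for small and then for large dimension. Section \ref{sec:lower} proves the lower bound.

\begin{table}[H]
\caption{Main results for a fixed law $P$ and a fixed $c>0$. The hidden factors depend on $P$ and $c$, and $\tO$ also hides powers of logarithms.}
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{||c|l|c||}
\hline\hline
\textbf{Accuracy} & \textbf{Problem} & \textbf{Oracle complexity}\\
\hline\hline
$\eps\ge(1+c)\eps^*$ & bounded, on a convex body & $\tO(n)$\\
 & Lipschitz $f$ and answers & $\tO(G^2R^2/\eps^2)$\\
 & smooth, on $\R^n$ & $\tO\big(\sqrt{LR^2/\eps}+LR^2\eps^*/\eps^2\big)$\\
 & smooth, strongly convex, on $\R^n$ & $\tO\big(\sqrt{L/\mu}+L\eps^*/(\mu\eps)\big)$\\
\hline
$\eps\le(1-c)\eps^*$ & bounded, on a polytope & $e^{\Omega(n)}$\\
\hline\hline
\end{tabular}
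\end{table}

\section{The Oracle and Its Error Floor}\label{sec:oracle}
We study the problem
\begin{equation}\label{problem}
f^*=\min_{x\in\X}f(x),
\end{equation}
where $\X\subseteq\R^n$ is closed and convex and $f$ is continuous and convex. A point $x\in\X$ is an $\eps$-solution if $f(x)\le f^*+\eps$. The norm $\|\cdot\|$ is Euclidean, $\mathcal B_R$ is the ball of radius $R$ about the origin, and $a^+=\max\{a,0\}$.

Let $P$ be a law with atoms $0<\delta_1<\dots<\delta_m\le\infty$ and positive probabilities $p_1,\dots,p_m$, where $\delta_1<\infty$.

\begin{definition}[$P$-oracle]
Called at $x\in\X$, a $P$-oracle returns an affine function $\ell$, the \emph{answer}. The answer has an \emph{error} $\Delta\in[0,\infty]$, not shown to the method, such that
\[
\ell(x)\ge f(x),\qquad \ell(z)\le f(z)+\Delta\quad\forall z\in\X .
\]
Conditionally on everything before the call, $\mathbb P\{\Delta\le\delta_j\}\ge p_1+\dots+p_j$ for all $j$.
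\end{definition}

The slope $\nabla\ell$ is thus a $\Delta$-subgradient of $f$ at $x$. Values with two-sided noise at most $\nu$ fit the definition after adding $\nu$ to them, which increases the error by at most $2\nu$. Errors with other laws fit after rounding up to a finite grid.

\begin{definition}[error floor]
For $\eps>0$, call $w\in\R^m$ \emph{admissible} if $0\le w_i\le1/\delta_i$ for all $i$ and $w_i=0$ whenever $\delta_i>\eps$. With the convention $0\cdot\infty=0$, put
\begin{equation}\label{gain}
\gamma_j=\min_{i\le j}\,w_i\max\{\eps-\delta_j,\,-\delta_i\},\qquad
\Gamma(\eps)=\max_{w\ \mathrm{admissible}}\ \sum_{j=1}^mp_j\gamma_j .
\end{equation}
The \emph{error floor} is $\eps^*(P)=\inf\{\eps:\Gamma(\eps)>0\}$.
\end{definition}

The number $\Gamma(\eps)$ is the value of a linear program. It is nonnegative and nondecreasing in $\eps$. It does not change when $\eps$ and all atoms are multiplied by the same factor.

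\begin{proposition}\label{prop:H}
Let $H=(\sum_jp_j/\delta_j)^{-1}$. Then $H\le\eps^*(P)\le2H$, and neither constant can be improved. If $P$ has mass $p$ at $\delta$ and mass $1-p$ at $\infty$, then $\eps^*(P)=\delta/p$ and $\Gamma(\eps)\ge p\eps/\delta-1$.
\end{proposition}
\begin{proof}
Take $w_i=1/\delta_i$ for $\delta_i\le\eps$. Then $\gamma_j=\eps/\delta_j-1$ if $\delta_j\le\eps$, and $\gamma_j\ge-1\ge\eps/\delta_j-2$ otherwise. Hence $\Gamma(\eps)\ge\eps/H-2$. For the two-point law the same weights give $\Gamma(\eps)\ge p\eps/\delta-1$.

Conversely, let $w\ne0$ be admissible, and let $a=\max_iw_i\delta_i$ be attained at $i_0$. If $\delta_j\le\eps$, the term $i=j$ in \eqref{gain} gives $\gamma_j\le a(\eps/\delta_j-1)$. If $\delta_j>\eps$, the term $i=i_0$ gives
\[
\gamma_j\le-a\min\{(\delta_j-\eps)/\delta_{i_0},\,1\}\le a(\eps/\delta_j-1).
\]
So $\sum_jp_j\gamma_j\le a(\eps/H-1)$, and $\Gamma(H)=0$. For the two-point law $H=\delta/p$.

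Finally, let $P$ have mass $s$ at $s\in(0,1)$ and mass $1-s$ at $1+s$. For $\eps=1$ we get $\gamma_1=w_1(1-s)$ and $\gamma_2=-w_1s$. Thus $\Gamma(1)=0$ and $\eps^*\ge1$, while $H\to1/2$ as $s\to0$. \qed
\end{proof}

\section{Solving Problems Above the Floor}\label{sec:upper}
Throughout this section we fix
\[
\eps_0>\eps^*(P),\qquad 0<\alpha\le\min\{1,\Gamma(\eps_0)\},\qquad q=\delta_1/\eps_0<1,
\]
a target $\eps\ge\eps_0$ and a confidence level $\sigma\in(0,1)$. The methods return $(1+O(\alpha))\eps$-solutions. Since $\alpha$ may be as small as we like, this covers every accuracy above $\eps^*(P)$. The notation $\tO$ hides a polynomial, of absolute degree, in $1/\alpha$, $1/q$, $\ln(1/\sigma)$ and the logarithms of the dimensionless problem parameters.

Multiply all atoms and all errors by $\eps/\eps_0\ge1$. The defining properties of the oracle remain true, and now $\Gamma(\eps)\ge\alpha$ and $\delta_1=q\eps$. We use these rescaled quantities from now on. Fix optimal weights $w$ in \eqref{gain}. The numbers $\gamma_j$ do not increase with $j$, they lie in $[-1,1/q-1]$, and $\gamma_j\le0$ if $\delta_j>\eps$.

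For an answer $\ell$, let $j(\ell)$ be the least $j$ with $\Delta\le\delta_j$. Call the answer \emph{useful} if $\delta_{j(\ell)}\le\eps$. A \emph{batch} at $x$ consists of $k$ answers at $x$, and its \emph{value} is $v=\min_\ell\ell(x)$. The batch is \emph{good} if
\begin{equation}\label{good}
\frac1k\sum_\ell\gamma_{j(\ell)}\ge\frac\alpha2 .
\end{equation}
A good batch contains a useful answer, so
\begin{equation}\label{value}
f(x)\le v\le f(x)+\eps .
\end{equation}
Each $\gamma_{j(\ell)}$ has conditional mean at least $\alpha$. By the Azuma--Hoeffding inequality, a batch fails to be good with probability at most $\exp(-k\alpha^2q^2/2)$.

We analyze each method assuming that all batches are good, and stop it if it exceeds the resulting bound $N_b$ on the number of batches. This bound is polynomial in $k$, so we can choose $k\ge2(\alpha q)^{-2}\ln(N_b/\sigma)$. The assumption then holds with probability at least $1-\sigma$. In Approaches \ref{ap:small} and \ref{ap:smooth} the bound $N_b$ is linear in $k$, and $k=\tO(1)$.

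\subsection{Small dimension}
In this subsection we assume the following about problem \eqref{problem}:
\begin{enumerate}
\item $\X$ is compact and has nonempty interior;
\item $\max_\X f-f^*\le B_0$ for a known $B_0\ge\eps$;
\item $f$ is given by a $P$-oracle.
\end{enumerate}

\begin{approach}\label{ap:small}
Keep a finite set $S$ of candidates, initially a fine net. In each round, compute the measure $\pi_S$ that attains the capacity \eqref{cap}, and take a batch at its mean $c$. Let $v_c$ be the value of this batch. Run Algorithm \ref{alg} with level $t=v_c-(1+\alpha)\eps$ and replace $S$ by the set \eqref{cut}. When $S$ is empty, return the mean $c$ with the least $v_c$.
\end{approach}

\begin{theorem}\label{th:small}
Under assumptions 1--3, Approach \ref{ap:small} returns a $(1+2\alpha)\eps$-solution with probability at least $1-\sigma$ after at most
\[
C\,n\left(\frac1{\alpha q}\ln\frac{3nB_0}{\eps\sigma}\right)^{C}
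\]
oracle calls, where $C$ is an absolute constant.
\end{theorem}

\begin{remark}
Up to logarithms, the factor $n$ is necessary even for an exact oracle \cite{ny}. We have not optimized $C$. The net has exponential size, so the theorem bounds only the number of calls.
\end{remark}

We describe the two components and then analyze the approach.

\subsubsection{Search for a cut}
The input is a probability measure $\pi$ on a finite set $S\subset\X$, a batch of value $v_c$ at its mean $c$, a level $t\le v_c-(1+\alpha)\eps$, and a number $B\ge\eps$ such that $f\le t+B$ on $S$. Here $\E$ denotes expectation over $z\sim\pi$. Let $J$ be the least integer with $(1+q)^J>4B/(\alpha\eps)$, so that $J\ge3$, and put
\[
K=\frac{12J}\alpha,\qquad M=\frac{10^4J^3}{\alpha^4q}.
\]
In the description of the search and in the proof of Lemma \ref{lem:search}, we subtract $t$ from $f$ and from all answers. The level is then $0$.

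A \emph{state} is a triple $(A,\beta,W)$ with $A\subseteq S$ and $\beta,W>0$. Put
\[
\eta=\pi(A),\qquad \phi=\beta+\one_A,\qquad x=\frac{\E[\phi(z)z]}{\beta+\eta}\in\operatorname{conv}S .
\]
Each state comes with a batch at $x$. If its value is $v$, the \emph{score} of the state is
\[
Q=(\beta+\eta)(v-\eps).
\]
To \emph{propose} a state means to take its batch and compute its score $Q'$.

\begin{algorithm}[H]
\caption{Search for a cut}\label{alg}
\begin{enumerate}
\item Start from $A=S$, $\beta=\alpha/(4J)$, $W=v_c-\eps$, with the given batch at $c$.
\item Put $u=\eps+W/(4J\eta)$ and $\rho=u/\eps$. Treat the answers $\ell$ of the current batch one by one.
\begin{enumerate}
\item \emph{Doubling.} If $\E\ell^+>KW$, call $\ell$ \emph{heavy} and propose
\[
\big(\{z\in S:\ell(z)>0\},\ (1-\tfrac1{2J})\beta,\ 2W\big).
\]
Accept if $Q'\ge2W$.
\item \emph{Shrinking.} Otherwise put $\psi_\ell(s)=\E[\one_A\min\{\ell^+-u,s\}]$. Let $i(\ell)$ be the least $i$ such that $\delta_i>\eps$ or $\psi_\ell(\rho\delta_i)\ge0$, and let $i(\ell)=m+1$ if there is none. If $i(\ell)>1$, propose
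\[
\big(\{z\in A:\ell(z)>u+\rho\delta_{i(\ell)-1}\},\ \beta,\ W\big).
\]
Accept if $Q'\ge Q-W/(2J)$.
\end{enumerate}
At the first acceptance, move to the proposed state with its batch and restart step 2.
\item If nothing is accepted, stop. \emph{Retain} the answers of the current batch that are not heavy and have $i(\ell)\le m$ and $\delta_{i(\ell)}\le\eps$.
\end{enumerate}
\end{algorithm}

For a retained answer $\ell$ with $i=i(\ell)$, define the statistic
\[
h_\ell(z)=w_i\max\{\eps-\ell^+(z)/\rho,\,-\delta_i\}.
\]
For a nonempty set $I$ of retained answers, counted with multiplicity, define
\begin{equation}\label{cut}
h=\frac1k\sum_{\ell\in I}h_\ell,\qquad S'=\{z\in S:h(z)\ge\alpha/2\},
\end{equation}
and the seminorm $\|y\|_I=\big(|I|^{-1}\sum_{\ell\in I}\langle\nabla\ell,y\rangle^2\big)^{1/2}$. The next lemma is stated in the original units, before $t$ is subtracted.

\begin{lemma}\label{lem:search}
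Suppose that all batches are good. Algorithm \ref{alg} takes at most $kJ^2$ new batches. The batch of its final state has value $v\ge t+\eps$, and all useful answers of that batch are retained. Let $I$ be any set of retained answers that contains the useful ones. Then $S'$ contains every $z\in S$ with $f(z)\le t$. Moreover, there are $A_0\subseteq S$ and $\eta_0,d>0$ such that
\begin{equation}\label{sep}
\begin{gathered}
\pi(A_0)\ge\eta_0,\qquad \|z-z'\|_I\ge d\quad\forall z\in A_0,\ z'\in S',\\
\E|\ell-t|\le M\eta_0d\quad\forall\ell\in I,
\end{gathered}
\end{equation}
and
\begin{equation}\label{depth}
\eps(v-t)\le M^2\eta_0d^2 .
\end{equation}
\end{lemma}
\begin{proof}
Let $t=0$. Primes refer to a proposed state. Every answer $\ell$ of the current batch is affine, has $\ell(x)\ge v$, and has $\ell(x')-\Delta\le f(x')\le v'$. Therefore
\begin{equation}\label{basic}
\E[\phi(\ell-\eps)]\ge Q,\qquad Q'\ge\E[\phi'(\ell-\eps)]-(\beta'+\eta')\Delta .
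\end{equation}

\emph{Termination.} At all times $W\ge\alpha\eps$, $v_c\le2W/\alpha$ and $\beta\le\alpha/(4J)$. By \eqref{value} and convexity,
\begin{equation}\label{mass}
Q\le(\beta+\eta)f(x)\le\beta v_c+\eta B\le W/4+\eta B .
\end{equation}
Call a maximal run of states with the same $W$ a phase. A phase starts with $Q\ge W$. After $l\le J$ accepted shrinkings in it we have $Q\ge W/2$. By \eqref{mass}, $\eta\ge W/(4B)\ge\alpha\eps/(4B)$.

In a shrinking proposal put $s=\rho\delta_{i(\ell)-1}\ge qu$. The inequality $\psi_\ell(s)<0$ reads
\begin{equation}\label{shrink}
\eta's<\E[\one_{A\setminus A'}(u-\ell^+)].
\end{equation}
The right side is at most $u(\eta-\eta')$, so $\eta'<\eta/(1+q)$. By the choice of $J$, a phase has fewer than $J$ accepted shrinkings. Hence $Q\ge W/2$ in every visited state. In particular $\eta>0$, $v>\eps$ and $W\le4B$. The last bound shows that there are fewer than $J$ doublings, so $\beta\ge\alpha/(8J)$. At most $J^2$ states are visited, and each makes at most $k$ proposals.

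\emph{Rejected doublings.} By \eqref{basic}, every answer of a visited state satisfies
\begin{equation}\label{centered}
\beta\,\E\ell+\E\ell^+\ge\E[\phi\ell]\ge0 .
\end{equation}
For a heavy answer this gives $\E[\phi'\ell]=\beta'\E\ell+\E\ell^+\ge\E\ell^+/(2J)\ge6W/\alpha$. If $\Delta\le\eps$, then \eqref{basic} gives $Q'\ge6W/\alpha-4\eps\ge2W$, and the proposal is accepted. So the heavy answers of the final batch are not useful.

\emph{Rejected shrinkings.} Suppose that $\Delta\le\delta_{i(\ell)-1}$. Then $\Delta\le\min\{s,\eps\}$. By \eqref{shrink},
\[
\E[\one_{A\setminus A'}(\ell-\eps)]\le-\eta's+\eta(u-\eps)=-\eta's+\frac W{4J}.
\]
Now \eqref{basic} gives
\[
Q'\ge Q+\eta's-\frac W{4J}-\eta's-\beta\eps\ge Q-\frac W{2J},
\]
and the proposal is accepted. So every non-heavy answer of the final batch has $i(\ell)\le j(\ell)$. In particular, all useful answers are retained.

\emph{Validity of the cut.} Let $f(z)\le0$. For $\ell\in I$ we have $\ell^+(z)/\rho\le\Delta\le\delta_{j(\ell)}$ and $i(\ell)\le j(\ell)$. Hence $h_\ell(z)\ge\gamma_{j(\ell)}$. The answers outside $I$ are not useful, so they have $\gamma_{j(\ell)}\le0$. By \eqref{good}, $h(z)\ge\alpha/2$.

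\emph{Size of the cut.} For $\ell\in I$ and $i=i(\ell)$ we have $\E[\one_Ah_\ell]=-w_i\psi_\ell(\rho\delta_i)/\rho\le0$ and $h_\ell\ge-1$. Let $A_0=\{z\in A:h(z)\le\alpha/4\}$. Markov's inequality for $1+h$ gives $\pi(A\setminus A_0)\le\eta/(1+\alpha/4)$. Thus $\pi(A_0)\ge\eta_0:=\alpha\eta/5$.

Since $w_i/\rho\le1/(qu)$, we have $|h(z)-h(z')|\le\|z-z'\|_I/(qu)$. So points of $A_0$ and $S'$ are at distance at least $\alpha qu/4\ge d:=\alpha qW/(16J\eta)$. For $\ell\in I$, inequality \eqref{centered} gives
\[
\E|\ell|\le(2+1/\beta)\,\E\ell^+\le\frac{9J}\alpha KW=\frac{108J^2W}{\alpha^2}.
\]
As $\eta_0d=\alpha^2qW/(80J)$, this proves \eqref{sep}.

Finally, for $\ell\in I$ we have $\eta v\le\E[\phi\ell]\le2KW$. Hence $W/\eta\ge\alpha v/(24J)$, and
\[
\eta_0d^2=\frac{\alpha^3q^2}{1280J^2}\cdot W\cdot\frac W\eta\ge\frac{\alpha^5q^2\,\eps v}{30720J^3}\ge\frac{\eps v}{M^2}.
\]
This is \eqref{depth}. \qed
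\end{proof}

\subsubsection{Capacity of a set of candidates}
The mass $\eta_0$ removed by a cut may be very small. However, by \eqref{sep} a small mass must lie far from the remaining candidates, compared with the mean deviation of the answers. The following potential rewards cuts of every such shape.

Fix a finite set $S_0\subset\mathcal B_R$ and a number $0<\lambda\le R^2$. Put
\[
r=R/\sqrt\lambda,\qquad l_0=\lceil2\log_2r\rceil,\qquad \Lambda=\ln\big(e(2r+2)2^{l_0}\big).
\]
For a probability measure $\pi$ on $S_0$ and a map $Y:S_0\to\R^n$, let $\operatorname{Ent}_\pi(Y)$ be the Shannon entropy of $Y(z)$, $z\sim\pi$, in nats. Define
\begin{gather*}
\Sigma_\pi(Y)=I_n+\lambda^{-1}\,\E_\pi(z-Y(z))(z-Y(z))^\top,\\
\Psi_l(\pi,Y)=\frac{2^l}\Lambda\operatorname{Ent}_\pi(Y)+\ln\det\Sigma_\pi(Y),\qquad
\Phi(\pi)=\sum_{l=0}^{l_0}\min_Y\Psi_l(\pi,Y).
\end{gather*}
The minima are attained. Indeed, $S_0$ has finitely many partitions, and replacing the value of $Y$ on each of its level sets by the conditional mean of $z$ increases neither term. Each minimum is concave and upper semicontinuous in $\pi$. For nonempty $S\subseteq S_0$, define the \emph{capacity}
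\begin{equation}\label{cap}
\operatorname{Cap}(S)=\max\{\Phi(\pi):\pi(S)=1\},
\end{equation}
and let $\pi_S$ be a maximizer. Taking $Y\equiv0$ shows that
\begin{equation}\label{range}
0\le\operatorname{Cap}(S)\le(l_0+1)\min\{r^2,\ n\ln(1+r^2)\}.
\end{equation}
Put $s_0=0$ and $s_l=2^l$ for $l\ge1$.

\begin{lemma}\label{lem:quant}
Let $0\le l\le l_0$, let $Y$ minimize $\Psi_l(\pi,\cdot)$, and put $\Sigma=\Sigma_\pi(Y)$. If an affine function $\ell$ with slope $g$ satisfies $\E_\pi|\ell|\le a$, then
\[
\lambda\,g^\top\Sigma g\le e\,(2\lambda\|g\|^2+s_la^2).
\]
\end{lemma}
\begin{proof}
Rescale the space so that $\lambda=1$, and assume $g\ne0$. Let $\hat\ell(z)$ be $\ell(z)$ rounded to the nearest multiple of $\|g\|$ if $|\ell(z)|>s_la$, and $0$ otherwise. Then
\[
\E_\pi(\ell-\hat\ell)^2\le\|g\|^2+s_la^2 .
\]
The first case has probability $b\le2^{-l}$ and produces at most $2r+2$ values. Hence
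\[
\operatorname{Ent}_\pi(\hat\ell)\le b\ln\frac{e(2r+2)}b\le2^{-l}\Lambda .
\]

Put $Y'=Y+(\hat\ell-\ell(Y))\,\Sigma g/(g^\top\Sigma g)$ and $\Sigma'=\Sigma_\pi(Y')$. The map $Y'$ is a function of $(Y,\hat\ell)$, so its entropy term in $\Psi_l$ exceeds that of $Y$ by at most $1$. By the optimality of $Y$, $\det\Sigma'\ge e^{-1}\det\Sigma$.

Complete $g$ to a basis $g,g_2,\dots,g_n$ that is orthogonal for the form $\Sigma$. Then $\langle g_i,Y'\rangle=\langle g_i,Y\rangle$, so $g_i^\top\Sigma'g_i=g_i^\top\Sigma g_i$. Also $\ell(Y')=\hat\ell$, so $g^\top\Sigma'g\le2\|g\|^2+s_la^2$. Hadamard's inequality in this basis gives $\det\Sigma'/\det\Sigma\le g^\top\Sigma'g/g^\top\Sigma g$, and the claim follows. \qed
\end{proof}

\begin{lemma}\label{lem:cap}
Let $\emptyset\ne S'\subseteq S\subseteq S_0$. Suppose that \eqref{sep} holds for $\pi=\pi_S$ with $M\ge1$, and that $\lambda\|\nabla\ell\|^2\le2^{-11}\eta_0d^2$ for all $\ell\in I$. Then
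\[
\operatorname{Cap}(S)-\operatorname{Cap}(S')\ge\frac1{2^{17}M^2\Lambda}.
\]
\end{lemma}
\begin{proof}
Rescale so that $\lambda=1$, and let $t=0$. Put $\pi'=\pi_{S'}$ and $\bar\pi=(1-\vartheta)\pi+\vartheta\pi'$. Choose $\vartheta\in(0,1/2]$ so small that $\E_{\bar\pi}|\ell|\le a:=2M\eta_0d$ for all $\ell\in I$.

Let $X=1/(2^{12}M^2\eta_0)$, and let $l\ge0$ be the largest integer with $s_l\le X$. Then $2^l\ge X/2$. From $d\le2r\max_I\|\nabla\ell\|$ and the bound on the slopes we get $1/\eta_0\le r^2$, so $l\le l_0$. Let $Y$ minimize $\Psi_l(\bar\pi,\cdot)$, and put $\Sigma=\Sigma_{\bar\pi}(Y)$ and $\Sigma'=\Sigma_{\pi'}(Y)$. By Lemma \ref{lem:quant},
\begin{equation}\label{var}
\nabla\ell^\top\Sigma\,\nabla\ell\le e\,2^{-9}\eta_0d^2\le\eta_0d^2/128\qquad\forall\ell\in I .
\end{equation}

At the point $\pi'$, the concave function $\Psi_l(\cdot,Y)$ lies below its tangent at $\bar\pi$ by the amount
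\[
D=\frac{2^l}\Lambda\,\mathrm{KL}+\sum_{i=1}^n(\omega_i-1-\ln\omega_i).
\]
Here $\mathrm{KL}$ is the relative entropy of the law of $Y$ under $\pi'$ with respect to its law under $\bar\pi$, and $\omega_i$ are the eigenvalues of $\Sigma^{-1}\Sigma'$. Therefore
\[
\Psi_l(\bar\pi,Y)\ge(1-\vartheta)\Psi_l(\pi,Y)+\vartheta\Psi_l(\pi',Y)+\vartheta D .
\]
The other summands of $\Phi$ are concave, and $\pi$ maximizes $\Phi$ on $S$. So
\[
\Phi(\pi)\ge\Phi(\bar\pi)\ge(1-\vartheta)\Phi(\pi)+\vartheta\Phi(\pi')+\vartheta D,
\]
that is, $\operatorname{Cap}(S)-\operatorname{Cap}(S')\ge D$.

If some $\omega_i>2$, then $D\ge1-\ln2$ and we are done. Otherwise $\Sigma'\preceq2\Sigma$. Consider the event
\[
T=\{z:\|Y(z)-z'\|_I\ge d/2\ \text{ for all }z'\in S'\},
\]
which is determined by $Y(z)$. Every point $z$ of $A_0\setminus T$ or of $S'\cap T$ has $\|z-Y(z)\|_I\ge d/2$. By \eqref{var} and Markov's inequality,
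\[
\bar\pi(T)\ge\frac{\eta_0}2-\frac{\eta_0}{32}\ge\frac{\eta_0}4,\qquad \pi'(T)\le\frac{\eta_0}{16}.
\]
Relative entropy dominates the squared Hellinger distance, so $\mathrm{KL}\ge\big(\sqrt{\bar\pi(T)}-\sqrt{\pi'(T)}\big)^2\ge\eta_0/16$. Hence $D\ge X\eta_0/(32\Lambda)=1/(2^{17}M^2\Lambda)$. \qed
\end{proof}

Combining \eqref{depth}, \eqref{range} and Lemma \ref{lem:cap} gives the count used below.

\begin{corollary}\label{cor:count}
Let $L'R^2\ge\eps$ and $\lambda=\eps/(2^{11}M^2L')$. Starting from $S_0$, apply cuts \eqref{cut} obtained from good batches with $\pi=\pi_S$ and the same $B$. Suppose that each of them satisfies
\begin{equation}\label{slope}
\|\nabla\ell\|^2\le L'(v-t)\qquad\forall\ell\in I .
\end{equation}
Then the set of candidates is empty after $\tO(\min\{n,L'R^2/\eps\})$ cuts. The function and the level may change between cuts.
\end{corollary}

\subsubsection{Analysis of Approach \ref{ap:small}}
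By John's theorem we may change coordinates so that $\mathcal B_1\subseteq\X\subseteq\mathcal B_n$. Put $\zeta=\alpha\eps/(2B_0)$ and $\X'=(1-\zeta)\X$. The ball of radius $\zeta$ about any point of $\X'$ lies in $\X$. So $f$ is $(B_0/\zeta)$-Lipschitz on $\X'$, and by convexity $\min_{\X'}f\le f^*+\zeta B_0$. Let $S_0\subset\X'$ be a finite $\zeta^2$-net of $\X'$. It contains a point $z^*$ with $f(z^*)\le f^*+\alpha\eps$.

All queries lie in $\X'$. There a useful answer satisfies $\zeta\|\nabla\ell\|\le B_0+\eps$, so its slope has norm at most $G:=2B_0/\zeta$. In each round let $I$ consist of the retained answers with $\|\nabla\ell\|\le G$. Since $v-t\ge\eps$, condition \eqref{slope} holds with $L'=G^2/\eps$. Since $t\ge f^*-2\eps$, we can take $B=3B_0$.

By Corollary \ref{cor:count} with $R=n$, there are $\tO(n)$ rounds. Each takes at most $kJ^2+1$ batches. In the round that removes $z^*$, Lemma \ref{lem:search} gives $t<f(z^*)$, that is, $v_c<f^*+(1+2\alpha)\eps$. As $f(c)\le v_c$ in every round, Theorem \ref{th:small} follows. \qed

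\subsection{Large dimension}
We start with Lipschitz problems. Part (b) below gives a second, explicit method that reaches the same accuracy without a net.

\begin{proposition}\label{prop:lip}
Let $\X\subseteq\mathcal B_R$, let $f$ and all answers of its $P$-oracle be $G$-Lipschitz, and let $GR\ge2\eps$. A $(1+2\alpha)\eps$-solution can be found with probability at least $1-\sigma$
\begin{enumerate}
\item[(a)] in $\tO(G^2R^2/\eps^2)$ calls;
\item[(b)] for fixed $\alpha,q,\sigma$, in $\exp(O(\ln^2(GR/\eps)))$ calls, vector operations and projections onto $\X$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Run Approach \ref{ap:small} in the original coordinates on an $(\alpha\eps/G)$-net of $\X$, with $B_0=2GR$ and $L'=G^2/\eps$. Use the second bound of Corollary \ref{cor:count}.

(b) For a $G$-Lipschitz affine function $\ell$ put $\Delta^*(\ell)=\max_\X(\ell-f)$. We compute estimates $e_l(\ell)$, $l\ge0$, such that
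\begin{equation}\label{est}
e_l(\ell)\le\Delta^*(\ell)\le e_l(\ell)+\eps+V_l .
\end{equation}
Here $V_0=4GR$ and $V_{l+1}=(1-\alpha q/2)V_l+\nu$, with $\nu=\alpha^2q\eps/2$. For $l=0$, take a batch of value $v$ at any point $x$ and put $e_0(\ell)=\ell(x)-v$.

To compute $e_{l+1}(\ell)$, make $T=\lceil(4GR/\nu)^2\rceil$ steps of projected online gradient descent \cite{zinkevich} with the following losses. At the current point $x_\tau$ take a batch, of value $v_\tau$. Give each of its answers $\ell'$ the weight $w_i$, where $i$ is the least index with $\delta_i\ge e_l(\ell')$. Let $\bar\ell_\tau$ be the weighted average of the answers. The loss is $\bar\ell_\tau-\ell$. Put $e_{l+1}(\ell)=\max_\tau(\ell(x_\tau)-v_\tau)$, which is at most $\Delta^*(\ell)$.

For each answer $\ell'$, \eqref{est} gives $i\le j:=j(\ell')$ and $\Delta^*(\ell')-\eps\le\min\{\delta_j-\eps,\delta_i+V_l\}$. Hence
\[
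w_i(\Delta^*(\ell')-\eps)\le-\gamma_j+w_iV_l\,\one\{\delta_j>\eps\}.
\]
A useful answer has $\gamma_j\le w_i\eps$. By \eqref{good}, the useful answers have total weight at least $k\alpha/(2\eps)$, out of at most $k/\delta_1$. Summing over the batch gives $\bar\ell_\tau\le f+\eps+(1-\alpha q/2)V_l$ on $\X$. The average regret is at most $4GR/\sqrt T\le\nu$, and $\bar\ell_\tau(x_\tau)\ge v_\tau$. So for all $z\in\X$,
\[
\frac1T\sum_\tau\bar\ell_\tau(z)-\ell(z)\ge-e_{l+1}(\ell)-\nu .
\]
This proves \eqref{est} for $l+1$.

For some $l=O(\ln(GR/\eps))$ we have $V_l\le2\alpha\eps$. Then \eqref{est} with $\ell\equiv0$ reads $\min_\tau v_\tau\le f^*+(1+2\alpha)\eps$, and we return the corresponding $x_\tau$. The recursion takes at most $(2kT)^l$ batches, and $k=O(\ln^2(GR/\eps))$ suffices. \qed
\end{proof}

For acceleration we make the following assumptions.

\medskip\noindent\textbf{Assumption A.} $\X=\R^n$, and $f$ has a minimizer $x^*\in\mathcal B_R$.

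\medskip\noindent\textbf{Assumption B.} Every answer of the $P$-oracle at $x$, with its error $\Delta$ before rescaling, satisfies
\begin{equation}\label{upper}
f(z)\le\ell(z)+\frac L2\|z-x\|^2+\Delta\qquad\forall z\in\R^n .
\end{equation}

\noindent\textbf{Assumption C.} For some $0<\mu\le L$ and all $x$, $\ \frac\mu4\|x-x^*\|^2\le f(x)-f^*+\eps_0$.

\medskip
Assumption B holds for every $P$-oracle on $\R^n$ if $\nabla f$ is $(L/2)$-Lipschitz. Indeed, in that case $|\langle\nabla\ell-\nabla f(x),y\rangle|\le\Delta+\frac L4\|y\|^2$ for all $y$. Assumption C holds if $f$ is $\mu$-strongly convex.

Let $LR^2\ge\eps$ and $\theta=\max\{\eps_0/\eps,\sqrt{\eps/(LR^2)}\}\le1$. Given a point $y$ and a number $U\ge f(y)$, define the contracted function
\begin{equation}\label{contract}
F(z)=\frac{f(y+\theta(z-y))-(1-\theta)U}\theta\le f(z).
\end{equation}
The same transformation turns answers for $f$ into answers for $F$. It multiplies the original errors by $1/\theta\le\eps/\eps_0$. So $F$ has an oracle with the rescaled errors fixed at the start of this section, and \eqref{upper} holds for $F$ with $\theta L$ in place of $L$.

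\begin{approach}\label{ap:smooth}
Search for the level $t$ by bisection. For each level keep a pair $(y,U)$ and a set of candidates $S$, and apply Algorithm \ref{alg} to $F$. Each round either improves $(y,U)$ or cuts $S$. Under Assumption C, restart whenever the bound on the squared distance to $x^*$ is halved.
\end{approach}

\begin{theorem}\label{th:smooth}
Let Assumptions A and B hold and let $\eps_0\le\eps\le LR^2$. With probability at least $1-\sigma$, Approach \ref{ap:smooth} returns a $(1+4\alpha)\eps$-solution after
\[
\tO\left(\sqrt{\frac{LR^2}\eps}+\frac{LR^2\eps_0}{\eps^2}\right)
\]
calls. If Assumption C also holds, the number of calls is $\tO\big(\sqrt{L/\mu}+L\eps_0/(\mu\eps)\big)$. Neither bound depends on $n$.
\end{theorem}

\subsubsection{Analysis of Approach \ref{ap:smooth}}
\emph{Initialization.} A useful answer at $x^*$ exists, because it has positive probability. For this answer, minimizing the right side of \eqref{upper} gives $\|\nabla\ell\|^2\le4L\eps$. Hence
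\[
f(z)\le f^*+4\eps+L\|z-x^*\|^2\qquad\forall z .
\]
So $f\le f^*+8LR^2$ on $\mathcal B_R$ and $f\le f^*+13LR^2$ on $\mathcal B_{2R}$. In particular $f$ is $13LR$-Lipschitz on $\mathcal B_R$. Take a finite net $S_0\subset\mathcal B_R$ of mesh $\alpha\eps/(13LR)$. It contains a point $z^*$ with $f(z^*)\le f^*+\alpha\eps$.

Let $U_0$ be the value of a batch for $f$ at the origin. Then $f^*\in[U_0-6LR^2,U_0]$. For every level $t$ in this interval, \eqref{contract} allows us to take $B=14LR^2$.

\emph{One level.} Start from $y=0$, $U=U_0$ and $S=S_0$. Call a point $z$ a \emph{success} if a batch for $F$ at $z$ has value below $t+(1+\alpha)\eps$. When a success is found, end the round and set
\[
y\leftarrow y+\theta(z-y),\qquad U\leftarrow(1-\theta)U+\theta\big(t+(1+\alpha)\eps\big).
\]
By \eqref{contract}, this preserves the inequality $U\ge f(y)$.

A round begins with a batch at the mean of $\pi_S$. If the mean is not a success, run Algorithm \ref{alg} for $F$. Let $x$ be its final point and $v\ge t+\eps$ its value. For every retained $\ell$ with $\|\nabla\ell\|^2>6\theta L(v-t)$, take a batch at $z=x-\nabla\ell/(\theta L)$. If $\ell$ is useful, then $\ell(x)\le v+\eps$, and \eqref{upper} gives
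\[
F(z)\le v+2\eps-3(v-t)\le t .
\]
In that case $z$ is a success by \eqref{value}. So if no success is found, none of these steep answers is useful. We then let $I$ consist of the other retained answers and apply the cut \eqref{cut}. It satisfies \eqref{slope} with $L'=6\theta L$. Since $F\le f$, it keeps all candidates with $f\le t$.

Stop when $U\le t+(1+2\alpha)\eps$ or $S$ is empty. Each success multiplies $U-t-(1+\alpha)\eps$ by $1-\theta$, so there are $\tO(1/\theta)$ successes. By Corollary \ref{cor:count} there are $\tO(\theta LR^2/\eps)$ cuts. Each round takes $\tO(1)$ calls, and by the choice of $\theta$ the total is within the first bound of the theorem. The outcome is either a point with $f\le t+(1+2\alpha)\eps$ or the conclusion $t<f(z^*)\le f^*+\alpha\eps$.

\emph{Bisection.} Keep an interval $[t_-,t_+]$ with $t_-\le f^*+\alpha\eps$, and a point with $f\le t_++(1+2\alpha)\eps$. Initially these are $[U_0-6LR^2,U_0]$ and the origin. Testing the midpoint halves the interval. Once its length is at most $\alpha\eps$, the point is a $(1+4\alpha)\eps$-solution.

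\emph{Restarts.} Let Assumption C hold. While $\eps':=\mu R^2/48>\eps$, run the method with target $\eps'$. Its output satisfies $\|x-x^*\|^2\le4(5\eps'+\eps_0)/\mu\le R^2/2$. Move the origin there and halve $R^2$. Finish with one run for the target $\eps$ and $R^2=48\eps/\mu$. There are logarithmically many runs, among which we divide $\sigma$. Each takes $\tO(\sqrt{L/\mu}+L\eps_0/(\mu\eps))$ calls. This proves Theorem \ref{th:smooth}. \qed

\medskip
The theorem applies to the probabilistic oracle of \cite{source}, in which a failure may corrupt the value as well.

\begin{corollary}
Let Assumption A hold, let $\delta>0$ and $0<\mu\le L$, and fix $p>1/2$. Suppose that a call at $x$ returns a pair $(v,g)$ which, with conditional probability at least $p$, satisfies
\[
\frac\mu2\|z-x\|^2\le f(z)-v-\langle g,z-x\rangle\le\frac L2\|z-x\|^2+\delta\qquad\forall z,
\]
and is arbitrary otherwise. For $5\delta\le\eps\le LR^2$, a $2\eps$-solution can be found with probability at least $1-\sigma$ in $\tO\big(\sqrt{L/\mu}+L\delta/(\mu\eps)\big)$ calls.
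\end{corollary}
\begin{proof}
At each query point take the median $\tilde v$ of logarithmically many values. With probability at least $1-\sigma/2$, all these medians lie in $[f(x)-\delta,f(x)]$. In the analysis we may replace any other median by $f(x)$.

Make a fresh call and form $\ell(z)=\tilde v+\delta+\langle g,z-x\rangle$. This is a $P$-oracle that satisfies Assumption B, where $P$ has mass $p$ at $2\delta$ and mass $1-p$ at $\infty$. By Proposition \ref{prop:H} we may take $\eps_0=5\delta$ and $\alpha=1/4$. A correct pair at $(x+x^*)/2$ gives $f(x)+f^*\ge2(f^*-\delta)+\frac\mu4\|x-x^*\|^2$, so Assumption C holds. Apply Theorem \ref{th:smooth} with confidence level $\sigma/2$. \qed
\end{proof}

Thus, on $\R^n$, the error level $O(\delta\sqrt{L/\mu})$ of \cite{source} is reached in $\tO(\sqrt{L/\mu})$ calls for any fixed failure probability below $1/2$.

\section{Problems Below the Floor}\label{sec:lower}
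The hard instances come from the dual of the linear program \eqref{gain}. They remain hard when the values are much more accurate than the slopes.

\begin{theorem}\label{th:lower}
Fix $P$, $0<\eps<\eps^*(P)$ and $\nu>0$. There is $c>0$ such that for all large $n$ there is a full-dimensional polytope $\X\subset\R^n$ with the following property. For every randomized method that makes at most $e^{cn}$ calls, there are a $1$-Lipschitz convex function $f:\X\to[-\eps^*(P),0]$ and a $P$-oracle for it on which the method returns an $\eps$-solution with probability at most $e^{-cn}$. All answers of this oracle are $1$-Lipschitz and satisfy $\ell(x)\le f(x)+\nu$.
\end{theorem}
\begin{proof}
Choose $\eps'\in(\eps,\eps^*)$ and $\xi>0$ with $(1-3\xi)\eps'>\eps$ and $\xi\eps'\le\nu$.

\emph{The dual solution.} Consider the arrays $r_{ij}\ge0$, $i\le j$, with $\sum_ir_{ij}=p_j$. Then
\[
0=\Gamma(\eps')=\max_w\min_r\sum_{i:\,\delta_i\le\eps'}w_i\sum_{j\ge i}r_{ij}\max\{\eps'-\delta_j,-\delta_i\}.
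\]
By the minimax theorem, there is an array for which every inner sum is nonpositive. Put $r_i=\sum_jr_{ij}$. Call $i$ a \emph{block} if $\delta_i\le\eps'$ and $r_i>0$. For a block, let $P_i$ be the law with mass $r_{ij}/r_i$ at $\delta_j-\delta_i$. Nonpositivity of the inner sum means that
\begin{equation}\label{budget}
\E_{b\sim P_i}(\eps'-b)^+\le\delta_i .
\end{equation}
Add a block $i=0$ with $\delta_0=\xi\eps'$ and $r_0=0$. Its law $P_0$ has mass $\xi$ at $0$ and mass $1-\xi$ at $\infty$, so it also satisfies \eqref{budget}.

\emph{The function.} Let $n_0=\lfloor n/(m+1)\rfloor$. Block $i$ has variables $x^i_1,\dots,x^i_{n_0}\ge0$ whose average is at most $(1-\xi)\delta_i$. The remaining variables range over $[0,1]$ and play no role. This defines $\X$.

Put $\kappa=\xi\min\{\delta_0,\delta_1\}/(2\eps')$. Draw independent offsets $b^i_l$. Each is $0$ with probability $\kappa$ and is drawn from $P_i$ otherwise. Define
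\[
f(x)=\max\Big\{-\eps',\ \max_{i,l}\,(-x^i_l-b^i_l)\Big\}\in[-\eps',0].
\]
By \eqref{budget}, $\E(\eps'-b^i_l)^+\le(1+\xi/2)\delta_i$. By Hoeffding's inequality, with probability $1-e^{-\Omega(n)}$ the average of $(\eps'-b^i_l)^+$ over $l$ is at most $(1+\xi)\delta_i$ in every block. In that case the point $x^i_l=(1-2\xi)(\eps'-b^i_l)^+$ is feasible, and so
\begin{equation}\label{opt}
f^*\le-(1-2\xi)\eps' .
\end{equation}

\emph{Typical points.} For $x\in\X$ let $T_i(x)=\{l:x^i_l\le\delta_i\}$. By Markov's inequality, $|T_i(x)|\ge\xi n_0$. Call $x$ \emph{typical} if, in every block, the empirical law of $(b^i_l)_{l\in T_i(x)}$ is stochastically dominated by $P_i$.

This is a condition on finitely many upper tails. Each tail probability of an offset is $1-\kappa$ times that of $P_i$, so it is either zero or strictly smaller. By Hoeffding's inequality, any fixed $x$ is typical with probability $1-e^{-\Omega(n)}$, uniformly in $x$. At a typical point some $l\in T_0(x)$ has $b^0_l=0$, and therefore
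\begin{equation}\label{flat}
f(x)\ge-\xi\eps' .
\end{equation}

\emph{The oracle.} The \emph{blind answer} at $x$ is generated as follows. Draw $i\in\{1,\dots,m\}$ with probability $r_i$.
\begin{itemize}
\item If $\delta_i>\eps'$, return $\ell\equiv0$. Its error is at most $\eps'<\delta_i$.
\item Otherwise draw $l$ uniformly from $T_i(x)$ and return $\ell(z)=x^i_l-z^i_l$. Its error is at most $\delta_i+b^i_l$.
\end{itemize}
In both cases $\ell(x)=0\ge f(x)$. If $x$ is typical, then $\ell(x)\le f(x)+\nu$ by \eqref{flat}, and for each $j$,
\[
\mathbb P\{\Delta\le\delta_j\}\ge\sum_{j'\le j}\sum_{i\le j'}r_{ij'}=p_1+\dots+p_j .
\]
Our oracle gives the blind answer at typical points. At any other point it returns an affine piece of $f$ that is active there, with error $0$. It is a $P$-oracle with the stated properties for every choice of the offsets.

\emph{Conclusion.} Run a method with $N$ calls on blind answers only. Its queries and its output are independent of the offsets. So with probability at least $1-(N+2)e^{-\Omega(n)}$ they are all typical and \eqref{opt} holds. On this event the run coincides with the run on our oracle with the same random choices. By \eqref{opt} and \eqref{flat}, its output has error at least $(1-3\xi)\eps'>\eps$.

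For small $c$, large $n$ and $N\le e^{cn}$, the success probability averaged over the offsets is therefore at most $e^{-cn}$. The same bound holds for some fixed choice of the offsets. \qed
\end{proof}

\begin{thebibliography}{99}
\bibitem{belloni} Belloni, A., Liang, T., Narayanan, H., Rakhlin, A.: Escaping the local minima via simulated annealing: optimization of approximately convex functions. In: COLT (2015)
\bibitem{berahas} Berahas, A.S., Cao, L., Scheinberg, K.: Stochastic and noisy oracles in smooth continuous optimization. arXiv:2610.41086 (2026)
\bibitem{cartis} Cartis, C., Scheinberg, K.: Global convergence rate analysis of unconstrained optimization methods based on probabilistic models. Math. Program. \textbf{169} (2018)
\bibitem{csv} Charikar, M., Steinhardt, J., Valiant, G.: Learning from untrusted data. In: STOC (2017)
\bibitem{chou} Chou, P.A., Lookabaugh, T., Gray, R.M.: Entropy-constrained vector quantization. IEEE Trans. Acoust. Speech Signal Process. \textbf{37} (1989)
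\bibitem{dgn} Devolder, O., Glineur, F., Nesterov, Yu.: First-order methods of smooth convex optimization with inexact oracle. Math. Program. \textbf{146} (2014)
\bibitem{dgn2} Devolder, O., Glineur, F., Nesterov, Yu.: Intermediate gradient methods for smooth convex problems with inexact oracle. CORE Discussion Paper 2013/17 (2013)
\bibitem{doikov} Doikov, N., Nesterov, Yu.: Affine-invariant contracting-point methods for convex optimization. Math. Program. \textbf{198} (2023)
\bibitem{dg} Dvurechensky, P., Gasnikov, A.: Stochastic intermediate gradient method for convex problems with inexact stochastic oracle. arXiv:1411.2876 (2014)
\bibitem{fomin} Fomin, I., Gasnikov, A.V.: Saddle-point problems with a low-dimensional block do not need accurate inner solves. arXiv:2609.32441 (2026)
\bibitem{cert} Gladin, E., Gasnikov, A., Dvurechensky, P.: Accuracy certificates for convex minimization with inexact oracle. arXiv:2310.00523 (2023)
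\bibitem{source} Gladin, E., Sadiev, A., Gasnikov, A., Dvurechensky, P., Beznosikov, A., Alkousa, M.: Solving smooth min-min and min-max problems by mixed oracle algorithms. arXiv:2103.00434 (2021)
\bibitem{gosgens} G\"osgens, M., Van Parys, B.P.G.: Subgradient methods for nonsmooth convex functions with adversarial errors. arXiv:2510.03072 (2025)
\bibitem{lan} Lan, G.: Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. Math. Program. \textbf{149} (2015)
\bibitem{ny} Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)
\bibitem{rst} Rakhlin, A., Sridharan, K., Tewari, A.: Online learning via sequential complexities. J. Mach. Learn. Res. \textbf{16} (2015)
\bibitem{risteski} Risteski, A., Li, Y.: Algorithms and matching lower bounds for approximately-convex optimization. In: NeurIPS (2016)
\bibitem{xie} Scheinberg, K., Xie, M.: Stochastic adaptive optimization with unreliable inputs: a unified framework for high-probability complexity analysis. arXiv:2511.19411 (2025)
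\bibitem{singer} Singer, Y., Vondr\'ak, J.: Information-theoretic lower bounds for convex optimization with erroneous oracles. In: NeurIPS (2015)
\bibitem{topsoe} Tops{\o}e, F.: An information theoretical identity and a problem involving capacity. Studia Sci. Math. Hungar. \textbf{2} (1967)
\bibitem{vaidya} Vaidya, P.M.: A new algorithm for minimizing convex functions over convex sets. Math. Program. \textbf{73} (1996)
\bibitem{zhang} Zhang, S., Liao, S., Han, C., Guo, T.: Safeguarded accelerated adaptive search under unreliable gradient oracles. arXiv:2604.15526 (2026)
\bibitem{zinkevich} Zinkevich, M.: Online convex programming and generalized infinitesimal gradient ascent. In: ICML (2003)
\end{thebibliography}
\end{document}
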